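# Solving Two-stage Stochastic Linear Programs Exactly with Almost-Linear, Condition-Free Work

Claude

*Autonomous unpublished manuscript*

**Abstract.** We present a randomized algorithm that solves a two-stage stochastic linear program with $N$ scenarios *exactly*, using only linear programs that contain few scenarios. For every fixed $\delta>0$, the expected number of such programs and of arithmetic operations is $N^{1+\delta}$ times a polynomial in the dimensions and in the encoding length of the recourse matrix. Each program contains $\mathcal O(n_1^2)$ scenarios, where $n_1$ is the number of first-stage variables. The bound involves no tolerance or growth constant, and does not depend on the costs, right-hand sides, technology matrices or probabilities. Relatively complete recourse is not assumed. Since one evaluation of the objective already takes $N$ second-stage solves, the exponent of $N$ is optimal up to $\delta$. The result extends Clarkson's reduction for linear programs with many constraints from maxima of polyhedral functions to their sums. As a consequence, simple-recourse, conditional value-at-risk and quantile regression problems with arbitrary real data can be solved in $N^{1+\delta}2^{\mathcal O(\sqrt{n_1\log n_1})}$ expected arithmetic operations. The earlier data-independent bounds of almost-linear order that we know are at least exponential in $n_1$.

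## 1. INTRODUCTION

A *two-stage stochastic linear program* (2SLP) with finitely many outcomes asks for the minimum of $c^\top x+\sum_{i=1}^N p_iQ(x,\xi_i)$ over a polytope in $\mathbb R^{n_1}$. Here $Q(x,\xi_i)$ is the optimal value of a second-stage linear program (LP), and $N$ is typically far larger than the size of either stage. Every sample average approximation (SAA) of a general 2SLP has this form too.

Sequential SAA avoids handling all scenarios at once by

(i) forming a sequence of sample-path problems of increasing size, and

(ii) solving each one only as accurately as the omitted scenarios justify.

Pasupathy and Song [22] measure work by the number of second-stage LPs solved. They obtain $\mathcal O(\epsilon^{-2})$ work for an $\epsilon$-optimal solution, assuming a moment bound on the condition numbers of the sample-path problems. For finitely many outcomes they observe that sharp minima should allow much better rates, and they leave the best schedule of sample sizes open.

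Sharpness alone gives no uniform answer, because the growth constant of a polyhedral function can be arbitrarily small. We therefore ask three questions.

(a) Can the *exact* solution be found with work that does not depend on conditioning?

(b) Can this work be close to the $N$ solves needed to evaluate the objective once?

(c) Can both be achieved with polynomial dependence on $n_1$?

We answer all three affirmatively. The only numerical quantity left in the bound is the encoding length of the recourse matrix.

### 1.1 Summary and Insight on Main Results

Theorem 5.2 is the main result. For any integer $L\ge1$, the algorithm uses $L$ levels of geometrically increasing sample sizes. Its expected work is at most $\Theta^LN^{1+1/L}$, where $\Theta$ is polynomial in the dimensions, in $\log N$, and in the logarithm of the largest subdeterminant of the recourse matrix. Corollary 6.1 converts this into running times that include the cost of the small LPs.

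As in [22], an error is tolerated when it is comparable to the uncertainty due to the omitted scenarios. We measure that uncertainty by a seminorm of the current solution, and we choose the sample so that, *wherever* that solution falls, many sampled scenarios carry at least comparable uncertainty. For each of these, we can discard a whole range of reduced costs. A scenario has only polynomially many such ranges, so progress is combinatorial. No absolute tolerance is ever used, and one iteration may cross arbitrarily many orders of magnitude of the optimality gap.

### 1.2 Related Literature

For finitely many outcomes, SAA finds an exact solution with probability approaching one exponentially fast [23], at a rate governed by a condition number [24]. The L-shaped, level and adaptive partition methods [27, 16, 25, 4] have guarantees that involve a tolerance or count the possible cuts or partitions. Chen et al. [6] reach the statistical accuracy of SAA in $\mathcal O(\log N)$ passes under regularity of the population objective. The ellipsoid method [14] is exact with work nearly linear in $N$, but the work grows with the encoding length of all the data. The algorithms of [26, 28, 9] remove the dependence on costs and right-hand sides. Their bounds still involve the whole constraint matrix, including the technology matrices, and are superlinear in $N$.

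Bounds independent of the data come from multidimensional search [19, 10, 21]. Zemel [29] minimizes a sum of $N$ explicitly given polyhedral functions in linear time when $n_1$ is fixed; see also [20]. Cslovjecsek et al. [8] treat two-stage and multistage programs in nearly linear time. The overhead of this technique is at least exponential in $n_1$, even with the refinements in [5].

The closest result to ours is due to Clarkson [7]. He reduces an LP with $N$ constraints and $d$ variables to $\mathcal O(d\log N)$ LPs with $\mathcal O(d^2)$ constraints each. Combined with [15, 18], this gives a running time subexponential in $d$. The argument needs the optimum to be determined by $d$ of the $N$ objects. That is true of a maximum and false of a sum, where every term shifts the optimum. We know of no earlier reduction for sums that is almost linear in $N$ with overhead polynomial in the dimension.

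Besides Clarkson's algorithm, we use the ellipsoid method, the idea of variable fixing [26], the decomposition of Frank and Tardos [12], a greedy spanning construction [3], merge-and-reduce trees [2], and peeling [1]. The new ingredients are the model (3.2), its scenario-dependent weights, and the proof that these tools combine to give condition-free progress.

### 1.3 Organization of the Paper

Section 2 states the problem and assumptions, and Section 3 presents the algorithm. Section 4 proves that it is exact, and Section 5 bounds its work. Section 6 derives arithmetic running times.

## 2. PROBLEM SETUP

After adding slack variables and multiplying each right-hand side by the probability of its scenario, the problem is

$$
\min_{x\in\mathcal X}\ c^\top x+\sum_{i=1}^N Q_i(x), \tag{$P$}
$$

where $N\ge2$, the polyhedron $\mathcal X\subset\mathbb R^{n_1}$ is given by $r_1$ linear constraints, and

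$$
Q_i(x):=\min\{q_i^\top y:\ W_iy=h_i-T_ix,\ y\in\mathbb R_+^{n_2}\}.
$$

We set $Q_i(x)=+\infty$ if this LP is infeasible. The *reduced costs* and the dual polyhedron of scenario $i$ are

$$
s_i(\pi):=q_i-W_i^\top\pi,\qquad \Pi_i:=\{\pi: s_i(\pi)\ge0\}.
$$

### 2.1 Further Notation and Convention

(i) We put $d:=n_1+1$ and $\bar x:=(x,1)$. An affine function $a$ of $x$ is identified with its coefficient vector in $\mathbb R^d$, so that $a(x)=a^\top\bar x$.

(ii) Each $\pi\in\Pi_i$ defines a *cut* $a_{i,\pi}(x):=\pi^\top(h_i-T_ix)\le Q_i(x)$. If $y$ is optimal for $Q_i(x)$, then

$$
Q_i(x)-a_{i,\pi}(x)=s_i(\pi)^\top y. \tag{2.1}
$$

(iii) *The* minimizer of a function means its lexicographically smallest minimizer. A maximum over an empty index set is zero.

(iv) We compute with real numbers. One unit of *work* is an arithmetic operation, comparison, square root or random draw, or the solution of one *small LP*. A small LP is either a single-scenario LP (the second-stage problem, or its dual with upper bounds on the reduced costs) or a *master LP*, which contains the first stage and a limited number of scenarios. Counting small LPs as units is natural because the first stage alone is an arbitrary LP.

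### 2.2 Assumptions

**Assumption 1 (Well-posedness).** The set $\mathcal X$ is compact, and the objective of $(P)$ is finite at some point of $\mathcal X$. Each $W_i$ has full row rank and each $\Pi_i$ is nonempty.

The rank condition is automatic when the second-stage constraints are inequalities. It makes $\Pi_i$ pointed, so wherever $Q_i$ is finite it is the maximum of the cuts given by the vertices of $\Pi_i$.

Call a nonempty finite set $\mathcal L_i\subset(0,\infty)$ a *ladder* for scenario $i$ if every positive reduced cost at every vertex of $\Pi_i$ lies in $(\lambda/2,\lambda]$ for some $\lambda\in\mathcal L_i$.

**Assumption 2 (Ladders).** A ladder with at most $S$ elements is known for each scenario.

This assumption only names a parameter, as the next lemma shows.

**Lemma 2.1.**

(a) *If $W_i$ is integral with all subdeterminants at most $\Delta$ in absolute value, then for any real $q_i$ a ladder of size $\mathcal O(n_2^3+n_2^2\log\Delta)$ can be computed in $\mathrm{poly}(n_2,\log\Delta)$ operations.*

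(b) *A maximum of $K$ affine functions can be written as a $Q_i$ with $n_2=K+2$ and ladder $\{1\}$.*

(c) *Every scenario has a ladder of size at most $n_22^{n_2}$, computable in $2^{\mathcal O(n_2)}$ operations.*

*Proof.* (a) We use the decomposition of [12]. Put $\bar D:=2^{n_2^2}(4n_2\Delta)^{n_2}$. For $\alpha\in[-1,1]^{n_2}$, one can find an integer $1\le D\le\bar D$ and an integer vector $v$ with

$$
\|D\alpha-v\|_\infty\le 1/(2n_2\Delta)
$$

in polynomially many operations. To do so, round $\alpha$ by bisection to accuracy $1/(4n_2\Delta\bar D)$, and apply the simultaneous approximation algorithm of [17] with tolerance $1/(4n_2\Delta)$.

Start from $w_1=q_i$. While $w_j\ne0$, put $\mu_j=\|w_j\|_\infty$, find $(D_j,v_j)$ for $\alpha=w_j/\mu_j$, and set $w_{j+1}=w_j-(\mu_j/D_j)v_j$. Zero coordinates remain zero and a largest coordinate becomes zero, so there are at most $n_2$ steps.

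By Cramer's rule, a positive reduced cost at a vertex equals $|g^\top q_i|/\kappa$, with $g$ integral, $\|g\|_1\le n_2\Delta$ and $1\le\kappa\le\Delta$. Let $j$ be the first index with $g^\top v_j\ne0$. Then $g^\top q_i=g^\top w_j$, and $(D_j/\mu_j)g^\top w_j$ is within $1/2$ of a nonzero integer. The reduced cost therefore lies in $[\mu_j/(2\bar D\Delta),\,n_2\Delta\mu_j]$. Cover each of these intervals by a geometric progression of ratio 2.

(b) Write $\max_k z_k=\min\{\tau^+-\tau^-:\tau^+-\tau^--y_k=z_k\ \forall k\}$ with nonnegative variables. The dual polyhedron is the unit simplex, and the reduced costs at its vertices are 0 or 1.

(c) Enumerate the bases. ∎

## 3. A RECURSIVE SEQUENTIAL ALGORITHM

The algorithm rests on three ideas.

(1) Keep a sample $V$ of scenarios exact, and replace the others by one aggregated cut, which is searched for by the ellipsoid method.

(2) Maintain upper bounds on each scenario's reduced costs, and lower them along its ladder.

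(3) Allow these bounds to be slightly wrong, and compensate with a *maximum* of penalty terms, which Clarkson's algorithm can handle.

Fix an integer $L\ge1$. The sample size schedule is

$$
m_\ell:=d\,b^\ell\quad(\ell=0,\dots,L),\qquad b:=\lceil N^{1/L}\rceil,
$$

and the other constants are

$$
\Gamma:=(4N)^d,\quad \Lambda:=34\,n_2d^2N^2\Gamma^2,\quad \beta_0:=\tfrac12\Lambda^{-n_2S},\quad R:=N\Gamma/\beta_0 .
$$

They enter the work only through $\log(dR)=\mathcal O(dn_2S\log(n_2N))$.

A call $\mathrm{SOLVE}(\psi,I,\ell)$, with $|I|\le m_\ell$, seeks the minimizer of

$$
F:=\psi+\sum_{i\in I}Q_i .
$$

Here $\psi$ is a polyhedral convex function with bounded domain, and $F$ is finite somewhere. Problem $(P)$ is the call with $I=\{1,\dots,N\}$, $\ell=L$, and $\psi(x)=c^\top x$ on $\mathcal X$ and $+\infty$ elsewhere.

### 3.1 Two Standard Tools

**Lemma 3.1** (Clarkson [7]; see [13] for the general form). *Let $f$ and $g_i\ge0$, $i\in J$, be polyhedral convex functions from $\mathbb R^{n_1}$ to $(-\infty,\infty]$, with $|J|\le N$. Suppose that $f$ has bounded domain and $f+\max_{i\in J}g_i$ is finite somewhere. A randomized procedure finds the minimizer of this function in $\mathcal O(d\log N)$ expected iterations. Each iteration requests the minimizer of $f+\max_{i\in H}g_i$ for one $H\subset J$ with $|H|\le6d^2$, evaluates every $g_i$ there, and uses $(|J|+1)d^{\mathcal O(1)}$ further operations.*

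The cited result applies because lexicographic minimization of $(f(x)+\tau,x)$, subject to $\tau\ge0$ and $g_i(x)\le\tau$, is an LP-type problem. Its combinatorial dimension is at most $d$ by Helly's theorem in $\mathbb R^d$.

**Lemma 3.2** (Shallow cuts [14, §3.3]). *Let $\mathcal E$ be an ellipsoid with center $\zeta$ in a space of dimension at most $d$. Let $\phi$ be a nonzero linear functional and $\rho=\max_{\omega\in\mathcal E}\phi(\omega-\zeta)$. In $\mathcal O(d^2)$ operations one obtains an ellipsoid of volume at most $e^{-1/(20d)}\mathrm{vol}(\mathcal E)$ that contains $\{\omega\in\mathcal E:\phi(\omega-\zeta)\ge-\rho/(2d)\}$.*

We call this operation *cutting $\mathcal E$ with $\phi$*.

### 3.2 Choosing the Sample

Each call keeps its own weights $\beta_i\in[\beta_0,1/2]$ and bounds $u_i\in(\mathcal L_i\cup\{0\})^{n_2}$, $i\in I$. Define

$$
E_i:=\{\pi:0\le s_i(\pi)\le u_i\},\qquad C_i:=\{a_{i,\pi}:\pi\in E_i\},\qquad t_i(\eta):=\max_{a,a'\in C_i}(a-a')^\top\eta .
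$$

The sets $E_i$ are compact by the rank condition, and Section 4 shows that they stay nonempty. The *width* $t_i(\bar x)$ measures the remaining uncertainty about the cut of scenario $i$ at $x$.

**Lemma 3.3 (Sample Selection).** *Given an integer $k\ge1$, work $(|I|+k)\,\mathrm{poly}(d,n_2,\log N)$ suffices to find $V\subset I$ with $|V|\le dk$, and linearly independent $v_1,\dots,v_{d'}\in\mathbb R^d$ (possibly $d'=0$), with the following properties. Put $J:=I\setminus V$ and $\|\eta\|:=\big(\sum_j(v_j^\top\eta)^2\big)^{1/2}$.*

(a) *Each $v_j$ lies in $\beta_i(C_i-C_i)$ for some $i\in J$.*

(b) *$\beta_it_i(\eta)\le\Gamma\|\eta\|$ for all $i\in J$ and $\eta\in\mathbb R^d$.*

(c) *If $\|\eta\|>0$, at least $k$ scenarios $i\in V$ satisfy $\beta_it_i(\eta)\ge\|\eta\|/(d\Gamma)$.*

*Proof.* We first *reduce* a compact set $K\subset\mathbb R^d$ to at most $d$ independent elements. Given $g_1,\dots,g_{j-1}\in K$, search a basis of their orthogonal complement for a vector $e_j$ not orthogonal to $K$. If there is none, stop. Otherwise let $g_j$ maximize $|e_j^\top g|$ over $K$.

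Every $g\in K$ is then a combination $\sum_j\alpha_jg_j$. Multiplying by $e_j$ gives $|\alpha_j|\le1+\sum_{j'>j}|\alpha_{j'}|$, and hence $\sum_j|\alpha_j|<2^d$. Thus

$$
\max_{g\in K}|g^\top\eta|\le2^d\max_j|g_j^\top\eta|\qquad\text{for all }\eta .
$$

Build a balanced binary tree with leaves $I$. Leaf $i$ stores the reduction of $\beta_i(C_i-C_i)$, computed with $\mathcal O(d^2)$ single-scenario LPs, and we say that $i$ *owns* these vectors. An internal node stores the reduction of the union of its children's lists. Since $2^{d(\lceil\log_2N\rceil+1)}\le\Gamma$, every leaf $i$ satisfies

$$
\beta_it_i(\eta)\le\Gamma\max\{|g^\top\eta|:g\text{ in the root list}\}. \tag{3.1}
$$

Repeat the following step $k$ times: move the owners of the root list into $V$, empty their leaves, and recompute their ancestors. Each step recomputes $\mathcal O(d\log N)$ nodes and preserves (3.1) for the leaves not yet emptied. Let $v_1,\dots,v_{d'}$ be the final root list. Properties (a) and (b) follow at once.

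For (c), some $v_j$ has $|v_j^\top\eta|\ge\|\eta\|/d$, and its owner was present at every step. By (3.1), each of the $k$ earlier root lists contains a vector $g$ with $|g^\top\eta|\ge\|\eta\|/(d\Gamma)$. The owners of these vectors are $k$ distinct members of $V$. ∎

### 3.3 The Sample-Path Model

Choose any cuts $a_i\in C_i$, $i\in J$, and define

$$
Z:=\sum_{i\in J}\big((1-\beta_i)C_i+\beta_ia_i\big),\qquad w_H:=\max_{i\in H}\beta_i(Q_i-a_i)\quad(H\subset J).
$$

For an aggregated cut $z\in Z$, the model is

$$
M_z:=\psi+\sum_{i\in V}Q_i+z+w_J . \tag{3.2}
$$

A maximum of nonnegative terms is at most their sum, and every cut in $C_i$ lies below $Q_i$. Hence

$$
M_z\le F\qquad\text{for every }z\in Z. \tag{3.3}
$$

Let $U$ be the span of $v_1,\dots,v_{d'}$. Give $U$ the inner product $\langle\cdot,\cdot\rangle$ that makes these vectors orthonormal, with norm $|\cdot|$. Then $\omega(x)\le|\omega|\,\|\bar x\|$ for all $\omega\in U$.

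**Lemma 3.4.**

(a) *$Z$ lies in a translate of $U$, has diameter at most $R$, and contains a $d'$-dimensional cube of side $1/d$.*

(b) *Given $\zeta$ in that translate, one can find either a linear functional $\phi$ on $U$ with $\phi(z-\zeta)>0$ for all $z\in Z$, or a point $z\in Z$ with $|z-\zeta|\le1$. This takes $\mathcal O(d^2\log(dR))$ linear minimizations over $Z$ and $\mathrm{poly}(d,\log R)$ further operations. Each minimization needs $|J|$ single-scenario LPs.*

*Proof.* (a) For $z,z'\in Z$, Lemma 3.3(b) gives $(z-z')^\top\eta\le\sum_{i\in J}t_i(\eta)\le R\|\eta\|$ for all $\eta$. So $z-z'\in U$ and $|z-z'|\le R$.

Since $\beta_i\le1-\beta_i$, Lemma 3.3(a) gives $v_j\in Z-Z$. Thus $Z$ contains a translate of each segment $[0,v_j]$. By convexity it contains their average, which is a cube of side $1/d'$.

(b) This is the usual passage from optimization to separation [14]. Take any $z_0\in Z$. If $d'=0$, return $z_0$. If $|z_0-\zeta|>R$, return $\phi=\langle z_0-\zeta,\cdot\rangle$. Otherwise all of $Z$ is within $2R$ of $\zeta$.

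Start an ellipsoid from the unit ball of $U$. At its center $g$, find $z\in Z$ minimizing $\langle g,z-\zeta\rangle$. If the minimum is positive, return $\phi=\langle g,\cdot\rangle$. If $z=\zeta$, return $z$. Otherwise store $z$ and cut with $\langle z-\zeta,\cdot\rangle$, which retains every $g'$ in the ellipsoid with $\langle g',z-\zeta\rangle\ge0$.

After $\mathcal O(d^2\log(dR))$ steps, the volume is below that of a ball of radius $1/(16dR)$. At that point the convex hull of the stored points is within $1/(4d)$ of $\zeta$. Indeed, otherwise some unit vector $g^\circ$ has $\langle g^\circ,z-\zeta\rangle>1/(4d)$ for all stored $z$, and the ball of radius $1/(16dR)$ about $g^\circ/2$ has been retained.

Finally, round the coordinates of the stored vectors $z-\zeta$ to multiples of $1/(4d)$. A polynomial-time LP algorithm, applied to these $\mathcal O(\log(dR))$-bit numbers, finds convex weights for which the rounded combination has all coordinates at most $2/(4d)$ in absolute value. The same weights applied to the stored points give the required $z\in Z$. ∎

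**Algorithm 1:** $\mathrm{SOLVE}(\psi,I,\ell)$.

1. If $\ell=0$, return the minimizer of $F$, found with $d$ master LPs.
2. For each $i\in I$, set $\beta_i\leftarrow\beta_0$ and set every entry of $u_i$ to $\max\mathcal L_i$.
3. *(Outer iteration.)* Apply Lemma 3.3 with $k=b^{\ell-1}$, and choose the cuts $a_i$. Let $\mathcal E$ be the ball of radius $R$ about a point of $Z$, within the affine hull of $Z$.
4. *(Inner iteration.)* Apply Lemma 3.4(b) to the center $\zeta$ of $\mathcal E$. If it returns $\phi$, cut $\mathcal E$ with $\phi$ and repeat Step 4.
5. Otherwise it returns $z\in Z$. Find the minimizer $x$ of $M_z$ by Lemma 3.1, answering each request with $\mathrm{SOLVE}(\psi+z+w_H,\,V,\,\ell-1)$.
6. Let $\rho=\max_{\omega\in\mathcal E}(\omega-\zeta)(x)$. If $\rho>6dN\Gamma\|\bar x\|$, cut $\mathcal E$ with $\omega\mapsto\omega(x)$ and go to Step 4.
7. If $\|\bar x\|=0$, return $x$.
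8. For each $i\in V$, compute an optimal solution $y_i$ for $Q_i(x)$. If $\beta_iu_i^\top y_i\ge\|\bar x\|/(d\Gamma)$, *update* scenario $i$:
   - choose $j$ maximizing $u_{ij}y_{ij}$;
   - lower $u_{ij}$ to the next smaller element of $\mathcal L_i\cup\{0\}$;
   - set $\beta_i\leftarrow\Lambda\beta_i$.
9. Go to Step 3.

The recursive calls are legitimate because $|V|\le m_{\ell-1}$ and their objectives are at most $F$, by (3.3). Each update lowers a positive entry of $u_i$, so a scenario is updated at most $n_2S$ times. This keeps $\beta_i\le1/2$.

Each level of recursion adds to $\psi$ an affine function and one term $w_H$. In an LP, that term is represented by a variable $\tau\ge0$, the second-stage constraints of the scenarios $i\in H$, and the inequalities $\beta_i(q_i^\top y_i-a_i(x))\le\tau$. A master LP therefore contains at most $d+6Ld^2$ scenarios.

## 4. EXACTNESS

Throughout this section we consider one call with $\ell\ge1$, and suppose that its recursive calls return correct answers. Let $F^*:=\min F$.

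On the polytope $\operatorname{dom}F$, each $Q_i$ is a maximum of vertex cuts. The minimax theorem therefore gives a probability distribution $\nu_i$ on the vertices of each $\Pi_i$ such that the mean cuts $a_i^*:=\sum_\pi\nu_i(\pi)a_{i,\pi}$ satisfy

$$
\psi(x)+\sum_{i\in I}a_i^*(x)\ge F^*\qquad\text{for all }x\in\operatorname{dom}F. \tag{4.1}
$$

We fix these distributions for the whole call. The algorithm does not know them. The invariant to be maintained is

$$
\theta_i:=\nu_i\{\pi:\pi\notin E_i\}\le\frac{\beta_i}{2N}\qquad\text{for all }i\in I. \tag{INV}
$$

It holds after Step 2, where $\theta_i=0$, and it implies $E_i\ne\emptyset$.

Under (INV), let $\hat a_i\in C_i$ be the mean cut conditional on $\pi\in E_i$, and put

$$
z^*:=\sum_{i\in J}\big((1-\beta_i)\hat a_i+\beta_ia_i\big)\in Z .
$$

The first lemma shows that minimizing the model gives information both about $z^*$ and about each sampled scenario.

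**Lemma 4.1.** *Suppose (INV) holds, $z\in Z$, and $x$ minimizes $M_z$. Then $x\in\operatorname{dom}F$ and*

$$
\sum_{i\in V}\big(Q_i(x)-a_i^*(x)\big)+\tfrac12w_J(x)\le(z^*-z)(x)+N\Gamma\|\bar x\|. \tag{4.2}
$$

*Every term on the left is nonnegative.*

*Proof.* By (3.3), $M_z(x)\le F^*$. So $\psi(x)$ and all $Q_i(x)$, $i\in I$, are finite. For $i\in J$,

$$
\begin{aligned}
a_i^*(x)&\le(1-\theta_i)\hat a_i(x)+\theta_iQ_i(x)\\
&=\big((1-\beta_i)\hat a_i+\beta_ia_i\big)(x)+\theta_i(Q_i-a_i)(x)+(\beta_i-\theta_i)(\hat a_i-a_i)(x).
\end{aligned}
$$

The second term is at most $w_J(x)/(2N)$ by (INV). The third is at most $\beta_it_i(\bar x)\le\Gamma\|\bar x\|$ by Lemma 3.3(b). Summing over $J$ and using (4.1), we obtain

$$
M_z(x)\le F^*\le\psi(x)+\sum_{i\in V}a_i^*(x)+z^*(x)+\tfrac12w_J(x)+N\Gamma\|\bar x\| .
$$

Substituting (3.2) gives (4.2). The terms on the left are nonnegative because cuts lie below $Q_i$. ∎

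**Lemma 4.2 (Inner Iterations).** *Suppose (INV) holds at the start of an outer iteration. Then Step 7 is reached after $\mathcal O(d^2\log(dR))$ inner iterations, at a point $x$ satisfying*

$$
\sum_{i\in V}\big(Q_i(x)-a_i^*(x)\big)+\tfrac12w_J(x)\le8dN\Gamma\|\bar x\|. \tag{4.3}
$$

*Proof.* Let $\Omega:=z^*+(Z-z^*)/R$. By Lemma 3.4(a), $\Omega$ is a subset of $Z$, lies within distance 1 of $z^*$, and has volume at least $(dR)^{-d'}$.

We claim that $\Omega\subset\mathcal E$ throughout. This is true initially, and the cuts in Step 4 remove no point of $Z$. Consider a cut in Step 6. Lemma 4.1 gives $(z^*-z)(x)\ge-N\Gamma\|\bar x\|$. For $\omega\in\Omega$ we have $|\omega-z^*|\le1$ and $|z-\zeta|\le1$, so

$$
(\omega-\zeta)(x)\ge-(N\Gamma+2)\|\bar x\|\ge-3N\Gamma\|\bar x\|>-\frac{\rho}{2d}.
$$

Thus Lemma 3.2 retains $\omega$, and the claim follows.

The initial volume is at most $(2R)^{d'}$, so there are at most $20d^2\ln(2dR^2)$ cuts. (If $d'=0$, then $\rho=0$ and there are none.) On reaching Step 7, the inclusion $z^*\in\mathcal E$ gives

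$$
(z^*-z)(x)\le\rho+\|\bar x\|\le(6dN\Gamma+1)\|\bar x\|.
$$

Inserting this into (4.2) proves (4.3). ∎

The right side of (4.3) may have any magnitude. The next lemma needs only its ratio to the widths of the sampled scenarios.

**Lemma 4.3 (Progress).** *Suppose (INV) holds at the start of an outer iteration and Step 8 is reached. Then at least $k$ scenarios are updated, and (INV) holds afterwards.*

*Proof.* For $i\in V$ and $\pi,\pi'\in E_i$, identity (2.1) gives

$$
a_{i,\pi}(x)-a_{i,\pi'}(x)=\big(s_i(\pi')-s_i(\pi)\big)^\top y_i\le u_i^\top y_i .
$$

Hence $t_i(\bar x)\le u_i^\top y_i$. Since $\|\bar x\|>0$, Lemma 3.3(c) shows that at least $k$ scenarios are updated.

Let $i$ be one of them, and let $u_i,\beta_i$ denote the values before the update. The chosen index $j$ satisfies

$$
u_{ij}y_{ij}\ge\frac{\|\bar x\|}{n_2d\Gamma\beta_i}>0. \tag{4.4}
$$

Suppose a vertex $\pi$ leaves $E_i$. Its reduced cost $s_{ij}(\pi)$ is positive and exceeds every ladder element smaller than $u_{ij}$. The ladder element $\lambda$ with $s_{ij}(\pi)\in(\lambda/2,\lambda]$ is therefore at least $u_{ij}$, which gives $s_{ij}(\pi)>u_{ij}/2$.

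Let $\theta$ be the total $\nu_i$-mass of the vertices that leave. By (2.1) and (4.3),

$$
\theta\,\frac{u_{ij}y_{ij}}2\le\sum_\pi\nu_i(\pi)\,s_i(\pi)^\top y_i=Q_i(x)-a_i^*(x)\le8dN\Gamma\|\bar x\| .
$$

When we divide by (4.4), the factor $\|\bar x\|$ cancels, leaving $\theta\le16n_2d^2N\Gamma^2\beta_i$. The new value of $\theta_i$ is therefore at most

$$
\frac{\beta_i}{2N}+16n_2d^2N\Gamma^2\beta_i\le17n_2d^2N\Gamma^2\beta_i=\frac{\Lambda\beta_i}{2N}.
$$

This is (INV) for the new weight. Scenarios that are not updated are unaffected. ∎

This proof explains why each scenario has its own weight. An update costs a factor $\Lambda$ in precision. With a common weight, this loss would accumulate over all outer iterations. With individual weights, and a sample selected by *weighted* width, it accumulates only over the $n_2S$ updates of one scenario.

**Theorem 4.4 (Exactness).** *Under Assumptions 1 and 2, $\mathrm{SOLVE}(\psi,I,\ell)$ terminates almost surely and returns the minimizer of $F$.*

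*Proof.* We use induction on $\ell$, the case $\ell=0$ being immediate. By Lemmas 4.2 and 4.3, (INV) holds throughout, and every outer iteration either returns or makes an update. There are finitely many possible updates, and Step 5 terminates almost surely. Hence so does the call.

At the returned point, $\|\bar x\|=0$. Then (4.3) gives $w_J(x)=0$, so $Q_i(x)=a_i(x)$ for $i\in J$. Lemma 3.3(b) gives $t_i(\bar x)=0$, so every cut in $C_i$ takes this same value at $x$. Consequently $z(x)=\sum_{i\in J}Q_i(x)$, and

$$
F(x)=M_z(x)=\min M_z\le F^* .
$$

So $x$ minimizes $F$. By (3.3), every minimizer of $F$ then minimizes $M_z$, and $x$ is the lexicographically smallest of these. ∎

## 5. ITERATION AND WORK COMPLEXITY GUARANTEES

We first count the iterations of a single call, and then sum the work over the levels.

**Theorem 5.1 (Iteration Complexity).** *Under Assumptions 1 and 2, a call with $\ell\ge1$ makes at most $1+bdn_2S$ outer iterations. Its expected number of direct recursive calls is $\mathcal O\big(b\,d^5n_2^2S^2\log^2(n_2N)\big)$.*

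*Proof.* There are at most $m_\ell n_2S=db^\ell n_2S$ updates. By Lemma 4.3, each outer iteration except the last makes at least $b^{\ell-1}$ of them. Multiply the resulting count by the bounds in Lemmas 4.2 and 3.1, and use $\log(dR)=\mathcal O(dn_2S\log(n_2N))$. ∎

**Theorem 5.2 (Work Complexity).** *There is an absolute constant $C$ such that the following holds, with $\Theta:=(d\,n_2S\log_2N)^C$. Under Assumptions 1 and 2, for every integer $L\ge1$, Algorithm 1 solves $(P)$ exactly with expected work at most*

$$
\Theta^LN^{1+1/L},
$$

*and each master LP contains at most $d+6Ld^2$ scenarios. For $L=\lceil\sqrt{\ln N/\ln\Theta}\,\rceil$, the expected work is at most*

$$
N\,\Theta\,\exp\big(2\sqrt{\ln N\,\ln\Theta}\big). \tag{5.1}
$$

*If the $W_i$ are integral with subdeterminants at most $\Delta$ in absolute value, the bounds hold with $S=\mathcal O(n_2^3+n_2^2\log\Delta)$, including the work of computing the ladders. All other data may be arbitrary real numbers.*

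*Proof.* Let $\mathcal W_\ell$ be the supremum of the expected work of a call at level $\ell$. Outside its recursive calls, an outer iteration consists of Lemma 3.3, the applications of Lemmas 3.4(b) and 3.1 in each inner iteration, and Step 8. Its expected work is thus $m_\ell$ times a polynomial in $d,n_2,S,\log N$.

Conditional on the past, each recursive call has expected work at most $\mathcal W_{\ell-1}$. Theorem 5.1 therefore yields a polynomial $A\ge2$ in the same parameters such that

$$
\mathcal W_0\le A,\qquad \mathcal W_\ell\le Ab\,\mathcal W_{\ell-1}+Ab^{\ell+1}.
$$

Unrolling the recursion, we get

$$
\mathcal W_L\le A^{L+1}b^L+b^{L+1}\sum_{j=1}^LA^j\le2(Ab)^{L+1}.
$$

Since $b\le2N^{1/L}$, this is at most $(8A^2)^LN^{1+1/L}$. Choose $C$ so that $8A^2\le\Theta$. For the stated choice of $L$, both $\Theta^{L-1}$ and $N^{1/L}$ are at most $\exp(\sqrt{\ln N\ln\Theta})$, which gives (5.1). The last assertion follows from Lemma 2.1(a), after enlarging $C$. ∎

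We make three observations on Theorem 5.2.

(a) An exact method must read every scenario in the worst case, since an unread scenario can move the solution. So the work complexity of exact solution is $N^{1+o(1)}$ whenever $n_1$, $n_2$ and $\log\Delta$ are $N^{o(1)}$.

(b) For network recourse, and more generally for totally unimodular $W_i$, we have $\Delta=1$. The bound then depends on the dimensions alone.

(c) For a general 2SLP with a fixed rational recourse matrix, the theorem applies to *every* realization of a sample-path problem with $m$ scenarios, however the sample was generated. Exact SAA solutions thus cost $m^{1+o(1)}$ expected work, with no assumption on sample-path condition numbers.

## 6. ARITHMETIC COMPLEXITY

We now charge for the small LPs. An LP with $D$ variables and $M$ constraints can be solved in $\mathcal O(D^2M)+2^{\mathcal O(\sqrt{D\log D})}$ expected arithmetic operations, by combining [7] with [15, 18]; see [13].

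**Corollary 6.1.** *Suppose Assumption 1 holds, the data are arbitrary real numbers, and $\delta>0$ is fixed. Problem $(P)$ can be solved exactly in the following expected numbers of operations, with implied constants depending only on $\delta$.*

(a) *In general, $N^{1+\delta}\,r_1\,2^{\mathcal O(n_2+\sqrt{d\log d})}$.*

(b) *If each $Q_i$ is given as a maximum of at most $K$ affine functions, $N^{1+\delta}\,r_1\,K^{\mathcal O(1)}\,2^{\mathcal O(\sqrt{d\log d})}$.*

(c) *If moreover $K=2$ and $N\le2^d$, then $N\,r_1\,2^{\mathcal O(\sqrt{d\log d})}$.*

*Proof.* For (a) and (b), take $L=\lceil2/\delta\rceil$. Theorem 5.2 then bounds the work by $N^{1+\delta}(dn_2S)^{\mathcal O(1)}$.

In (a), use Lemma 2.1(c) and solve single-scenario LPs by enumeration. Enumerating the vertices and extreme rays of $\Pi_i$ describes the epigraph of $Q_i$ by $2^{\mathcal O(n_2)}$ inequalities. A master LP then needs only $x$, at most $d$ epigraph variables, and one variable $\tau$ per level. It has at most $2d+L$ variables and $r_1+Ld^22^{\mathcal O(n_2)}$ constraints, so the quoted bound applies.

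In (b), use Lemma 2.1(b). Each $E_i$ is a face of a simplex, so a single-scenario LP takes $\mathcal O(dK)$ operations. A master LP has at most $2d+L$ variables and $r_1+\mathcal O(Ld^2K)$ constraints.

In (c), we have $\Theta=d^{\mathcal O(1)}$. Use (5.1), for which $L\le d$ and $\ln N\ln\Theta=\mathcal O(d\log d)$, and solve the small LPs as in (b). ∎

The case $K=2$ includes simple recourse, with each recourse row treated as a scenario. It includes the minimization of conditional value-at-risk of a linear loss over a polytope, since the threshold variable can be confined to the range of the losses. It also includes least absolute deviation and quantile regression with a design of full column rank. There, the objective value at $x=0$ bounds every optimal residual, and imposing this bound on $n_1$ independent rows supplies a compact $\mathcal X$.

## 7. CONCLUDING REMARKS

A 2SLP with $N$ listed scenarios can be solved exactly with almost the work of evaluating its objective once. The overhead is polynomial in the dimensions and in the encoding length of the recourse matrix, and the remaining data play no role in it. This determines the work complexity of exact solution in the finite-outcome setting raised in [22], up to a factor $N^{o(1)}$.

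The result has limits. It is stated for real arithmetic, the polynomial $\Theta$ has high degree, and we report no computational experiments. For fixed dimensions and $N\to\infty$, the linear-time method of [29] remains faster. For implicitly given distributions, exact solution is #P-hard [11], and our theorem applies to their sample-path problems without identifying a best Monte Carlo schedule.

Two questions remain open. The first is whether the factor $N^{o(1)}$ can be replaced by a power of $\log N$ while keeping polynomial dependence on $n_1$. The second is whether the dependence on $\log\Delta$ can be removed while keeping polynomial dependence on $n_2$.
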